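# A Short Proof of the Regular Castaing Representation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dentcheva proved that a multifunction with nonempty compact convex images in $\mathbb R^n$ is represented by countably many generalized Steiner selections, which inherit its measurability, continuity and Hölder-continuity. We derive this theorem from two elementary steps: a convolution is differentiated, and a function on $\mathbb R^n$ is minimized. The selections are explicit. They are the gradients, at rational points, of the support function smoothed by one fixed kernel. We also prove their directional differentiability at points where the image is a polytope, assuming directional differentiability of the multifunction with a Lipschitz bound along the direction, or semi-differentiability with continuity.

**Keywords:** Castaing representation, generalized Steiner point, support function, selections, semi-differentiability

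## 1 Introduction

Many questions about a multifunction $F:X\rightrightarrows\mathbb R^n$ reduce to questions about functions once enough selections are available. A *Castaing representation* of $F$ is a countable family $\{f_i\}$ of measurable selections with

$$F(x)=\operatorname{cl}\{f_i(x): i\in\mathbb N\}\qquad\text{for all } x\in X.$$

Every measurable multifunction with nonempty closed images has one ([6]). For compact convex images, Dentcheva [9] showed that the $f_i$ can be chosen among the generalized Steiner selections, and that they then share the regularity of $F$. She applied this to stochastic programming. The representation is developed and used further in [3, 7, 10].

Our purpose is to simplify the proof. The argument in [9], which is the only one we know, has three parts.

1. An integral formula for generalized Steiner points is obtained from Stokes' formula and the convergence of Moreau–Yosida approximations.
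2. These points are shown to be dense in a given set. The proof is by contradiction, using convexity, separation and a measure adapted to the set.
3. A countable dense family of densities is built from partitions of unity, and the adapted measures are approximated by its members.

We use the translates of a single kernel instead. The corresponding Steiner points of a set $C$ are the gradients of one $C^1$ function $g_C$. For $y\in C$ the function $g_C-\langle\cdot,y\rangle$ is nonnegative, so it has arbitrarily small gradients. This replaces the second part. The third part disappears, because $\nabla g_C$ is continuous and rational translates suffice. The first part becomes a differentiation under the integral sign.

The ingredients have a history. The gradient formulas for a smoothed support function are standard in stochastic smoothing ([1, 4]). The closest earlier result we know is due to Berthet et al. [4, Section 2]. For a polytope with interior points and an everywhere positive kernel, they deduce from convex duality that the gradient maps $\mathbb R^n$ bijectively onto the interior. We need only a dense range, but for all compact convex sets and a compactly supported kernel. The existence of small gradients is an elementary case of Ekeland's principle [11], and we use the textbook argument for it (cf. [5, Section 2.1]).

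Lipschitz parametrizations of convex sets by selections of another kind are given in [2, Chapter 9]. Przesławski [13] studies linear Lipschitz selectors and parametric representations of convex bodies. We have seen only the abstract of that paper, and we claim no priority for our family of selectors itself.

Sections 2 and 3 contain the whole proof of the representation theorem [9, Theorem 3.4], including the inheritance of measurability, continuity and Hölder-continuity. Section 4 supplies the remaining regularity statements of [9, Section 4]: the same constants for every admissible measure, and directional differentiability at polytope images, which [9] takes from [8]. One supplementary assertion, the last sentence of [9, Corollary 4.7], is proved for normed spaces only. Remark 4.7 shows that it fails in general linear metric spaces. We do not revisit the applications.

## 2 Generalized Steiner Points as Gradients

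Let $\mathcal K$ be the family of nonempty compact convex subsets of $\mathbb R^n$, with the Hausdorff distance $d_{\mathrm H}$. We write $\mathbb B$ for the closed unit ball, $\mathcal V$ for its volume, and $\mu(dp)=dp/\mathcal V$. Let $\mathcal M$ be the set of probability measures on $\mathbb B$ whose density with respect to $\mu$ belongs to $C^1(\mathbb B)$.

For $C\in\mathcal K$ put $\sigma(p,C)=\max_{y\in C}\langle p,y\rangle$, and let $m(p,C)$ be the maximizer of least norm. The definitions give $m(tp,C)=m(p,C)$ for $t>0$, and

$$\sigma(p+v,C)\ge\sigma(p,C)+\langle v,m(p,C)\rangle, \tag{1}$$

$$|\sigma(p,C)-\sigma(p,C')|\le\|p\|\,d_{\mathrm H}(C,C'). \tag{2}$$

**Definition 2.1** ([9]) *The generalized Steiner point of $C\in\mathcal K$ for $\alpha\in\mathcal M$ is*

$$\mathrm{St}_\alpha(C)=\int_{\mathbb B}m(p,C)\,\alpha(dp).$$

*If $F$ has images in $\mathcal K$, then $x\mapsto\mathrm{St}_\alpha(F(x))$ is called a generalized Steiner selection of $F$.*

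The integral exists because $m(\cdot,C)$ is bounded and agrees almost everywhere with the gradient of the convex function $\sigma(\cdot,C)$ ([14, Theorems 25.1 and 25.5]). As a mean of points of $C$, it belongs to $C$.

**Lemma 2.2** *Let $C\in\mathcal K$, and let $\theta\in C^1(\mathbb R^n)$ be nonnegative with compact support. Then $g(q)=\int\sigma(q+p,C)\theta(p)\,\mu(dp)$ is continuously differentiable, and*

$$\nabla g(q)=-\int\sigma(q+p,C)\nabla\theta(p)\,\mu(dp)=\int m(q+p,C)\theta(p)\,\mu(dp). \tag{3}$$

**Proof:** Write $g(q)=\int\sigma(p,C)\theta(p-q)\,\mu(dp)$ and differentiate under the integral sign. This shows that $g\in C^1$ and gives the first equality. Let $s$ be the last integral in (3). Integrating (1), taken at $q+p$, against $\theta\mu$ yields $g(q+v)\ge g(q)+\langle v,s\rangle$ for all $v$. Hence $s=\nabla g(q)$. $\square$

We now fix the kernel $\kappa(p)=c_n\max\{0,1-\|p\|^2\}^2$, with $c_n$ chosen so that $\int\kappa\,d\mu=1$, and set

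$$g_C(q)=\int\sigma(q+p,C)\kappa(p)\,\mu(dp).$$

For $q\in\mathbb R^n$ and $r=1+\|q\|$, let $\alpha_q$ be the image of $\kappa\mu$ under $p\mapsto(q+p)/r$. Its density $r^n\kappa(rp-q)$ is $C^1$ on $\mathbb R^n$ and vanishes outside $\mathbb B$, so $\alpha_q\in\mathcal M$. Since $m((q+p)/r,C)=m(q+p,C)$, Lemma 2.2 gives

$$\mathrm{St}_{\alpha_q}(C)=\nabla g_C(q)=-\int_{\mathbb B}\sigma(q+p,C)\nabla\kappa(p)\,\mu(dp). \tag{4}$$

## 3 Density and the Castaing Representation

**Lemma 3.1** *For every $C\in\mathcal K$, the points $\mathrm{St}_{\alpha_q}(C)$, $q\in\mathbb Q^n$, are dense in $C$.*

**Proof:** Let $y\in C$ and $\varepsilon>0$. Since $\kappa$ is even,

$$\varphi(q):=g_C(q)-\langle q,y\rangle=\int\big[\sigma(q+p,C)-\langle q+p,y\rangle\big]\kappa(p)\,\mu(dp)\ \ge\ 0.$$

Therefore the continuous function $\varphi+\varepsilon\|\cdot\|$ attains its minimum at some $q\in\mathbb R^n$. By the triangle inequality, $\varphi(q+v)\ge\varphi(q)-\varepsilon\|v\|$ for all $v$. Hence

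$$\|\nabla g_C(q)-y\|=\|\nabla\varphi(q)\|\le\varepsilon.$$

As $\nabla g_C$ is continuous, some rational $q'$ satisfies $\|\nabla g_C(q')-y\|\le2\varepsilon$. Now apply (4). $\square$

From here on, $F:X\rightrightarrows\mathbb R^n$ has images in $\mathcal K$. When $X$ carries a $\sigma$-algebra, $F$ is called *measurable* if $\{x:F(x)\cap U\neq\emptyset\}$ is measurable for every open $U\subseteq\mathbb R^n$.

**Theorem 3.2** *Let $F:X\rightrightarrows\mathbb R^n$ have nonempty compact convex images. The generalized Steiner selections $f_q(x)=\mathrm{St}_{\alpha_q}(F(x))$ satisfy, for all $x,x'\in X$,*

$$F(x)=\operatorname{cl}\{f_q(x):q\in\mathbb Q^n\}, \tag{5}$$

$$\|f_q(x)-f_q(x')\|\le\Lambda\,(1+\|q\|)\,d_{\mathrm H}(F(x),F(x')), \tag{6}$$

*where $\Lambda=\int\|\nabla\kappa\|\,d\mu$ depends only on $n$. If $F$ is measurable, then so is every $f_q$.*

**Proof:** Equality (5) is Lemma 3.1, and (6) follows from (4) and (2).

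Let $F$ be measurable. We have $\sigma(p,F(x))>a$ exactly when $F(x)$ meets the open set $\{y:\langle p,y\rangle>a\}$. Thus $\sigma(p,F(\cdot))$ is measurable for each $p$. The integrand in (4) is continuous in $p$, so $f_q$ is a pointwise limit of Riemann sums, each measurable in $x$. $\square$

By (6), every $f_q$ is continuous, Hölder-continuous or Lipschitz-continuous wherever $F$ is so with respect to $d_{\mathrm H}$.

**Remark 3.3** The proof is quantitative. The minimizer in Lemma 3.1 satisfies $\varepsilon\|q\|\le\varphi(0)\le\operatorname{diam}C$. So each point of $C$ lies within $\varepsilon$ of some $\mathrm{St}_{\alpha_q}(C)$, $q\in\mathbb R^n$, where $\mathrm{St}_{\alpha_q}$ has Lipschitz constant at most $\Lambda(1+\varepsilon^{-1}\operatorname{diam}C)$ on $\mathcal K$.

## 4 Regularity Properties of Arbitrary Generalized Steiner Selections

The regularity statements in [9] concern all measures in $\mathcal M$, and we prove them in that generality. Let $\Sigma$ be the unit sphere and $\omega$ its surface measure, so that $\omega(\Sigma)=n\mathcal V$. For $\alpha\in\mathcal M$ with density $\theta$, and a bounded Borel function $u$ on $\mathbb B$, put

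$$T_\alpha u=\frac1{\mathcal V}\Big[\int_\Sigma p\,u(p)\theta(p)\,\omega(dp)-\int_{\mathbb B}u(p)\nabla\theta(p)\,dp\Big].$$

Then $\|T_\alpha u\|\le K_\alpha\sup_{\mathbb B}|u|$, where $K_\alpha=n\max_\Sigma\theta+\max_{\mathbb B}\|\nabla\theta\|$.

**Lemma 4.1** *For all $\alpha\in\mathcal M$ and $C\in\mathcal K$ we have $\mathrm{St}_\alpha(C)=T_\alpha\sigma(\cdot,C)$.*

**Proof:** For the measures used in Theorem 3.2, this is (3) at the origin. In general, let $\chi_j(r)=(1-r^{2j})^2$, and apply (3) at the origin to $\theta(p)\chi_j(\|p\|)$, extended by zero outside $\mathbb B$. With $\sigma=\sigma(\cdot,C)$, the product rule and polar coordinates give

$$\begin{aligned}\mathcal V\int_{\mathbb B}m(p,C)\chi_j(\|p\|)\,\alpha(dp)={}&\int_0^1\Big[r^{n-1}\int_\Sigma p\,\sigma(rp)\theta(rp)\,\omega(dp)\Big](-\chi_j'(r))\,dr\\&-\int_{\mathbb B}\sigma(p)\chi_j(\|p\|)\nabla\theta(p)\,dp.\end{aligned}$$

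Let $j\to\infty$. Then $\chi_j\to1$ boundedly on $[0,1)$, and the probability measures $-\chi_j'(r)\,dr$ concentrate at $r=1$. The bracket is continuous in $r$, so the formula follows. $\square$

Let $(X,\rho)$ be a metric space. As in [9], $F$ is *Hölder-continuous* of order $\gamma$ at $\bar x$, with constant $L$, if $d_{\mathrm H}(F(x),F(x'))\le L\rho(x,x')^\gamma$ for all $x,x'$ near $\bar x$. It is Hölder\*-continuous if this is required only for $x'=\bar x$. For $\gamma=1$ one speaks of Lipschitz- and Lipschitz\*-continuity.

**Theorem 4.2** *Let $F$ have images in $\mathcal K$, let $\alpha\in\mathcal M$, and put $f=\mathrm{St}_\alpha\circ F$. If $F$ is measurable, or continuous at $\bar x$, then so is $f$. If $F$ has either Hölder property at $\bar x$ with constant $L$, then $f$ has it with the same order and constant $K_\alpha L$.*

**Proof:** Lemma 4.1 and (2) give $\|f(x)-f(x')\|\le K_\alpha d_{\mathrm H}(F(x),F(x'))$. Measurability follows from Lemma 4.1 by Riemann sums, as in Theorem 3.2. $\square$

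We turn to differentiability, with $X$ a linear metric space. Limits of nonempty sets are taken in the sense of Kuratowski–Painlevé. Thus $A_k\to D$ means that every point of $D$ is the limit of a sequence $v_k\in A_k$, and that all cluster points of sequences $v_k\in A_k$ lie in $D$.

**Definition 4.3** (cf. [9, 12]) *Let $y\in F(\bar x)$. Put*

$$F'(\bar x,y;h)=\lim_{k}\frac{F(\bar x+t_kh)-y}{t_k},\qquad DF(\bar x,y;h)=\lim_{k}\frac{F(\bar x+t_kh_k)-y}{t_k},$$

*provided the limit exists and is the same for all $t_k\downarrow0$ and $h_k\to h$. If $DF(\bar x,y;h)$ exists for all $h$, then $F$ is semi-differentiable at $(\bar x,y)$.*

For a function $f$, the corresponding limits of vectors define directional and Hadamard-directional differentiability. We denote both by $f'(\bar x;h)$.

The derivative formula below is due to Dentcheva [8, 9]. It results from a passage to the limit under $T_\alpha$.

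**Lemma 4.4** *Let $C$ be a polytope, $C_k\in\mathcal K$, $t_k\downarrow0$ and $d_{\mathrm H}(C_k,C)\le Lt_k$. Suppose that $(C_k-y)/t_k\to D_y$ for every vertex $y$ of $C$. Then, for every $\alpha\in\mathcal M$,*

$$\frac{\mathrm{St}_\alpha(C_k)-\mathrm{St}_\alpha(C)}{t_k}\to T_\alpha u,\qquad\text{where } u(p)=\sigma(p,D_{m(p,C)})\ \text{ a.e. on }\mathbb B\text{ and on }\Sigma.$$

**Proof:** The quotient equals $T_\alpha u_k$, where $u_k=[\sigma(\cdot,C_k)-\sigma(\cdot,C)]/t_k$. By (2), $|u_k|\le L$ on $\mathbb B$. The vectors orthogonal to a difference of two distinct vertices form a null set for both $\mu$ and $\omega$. By dominated convergence, it suffices to show $u_k(p)\to u(p)$ for all other $p\in\mathbb B$.

For such $p$, the maximizer $y=m(p,C)$ is unique and is a vertex. Put $A_k=(C_k-y)/t_k$, and choose $v_k\in A_k$ with $\langle p,v_k\rangle=\sigma(p,A_k)=u_k(p)$. For small $c\in(0,1]$, the sublinear function $\psi(v)=\langle p,v\rangle+c\|v\|$ is nonpositive at the vertices of $C-y$, hence on $(C-y)/t_k$. The point $v_k$ is within distance $L$ of this set and $\psi$ is $2$-Lipschitz, so

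$$c\|v_k\|=\psi(v_k)-u_k(p)\le3L.$$

Thus $(v_k)$ is bounded. Its cluster points lie in $D_y$, which gives $\limsup u_k(p)\le\sigma(p,D_y)$. Every point of $D_y$ is a limit of points of $A_k$, which gives $\liminf u_k(p)\ge\sigma(p,D_y)$. $\square$

If $X$ is normed and $F$ is Lipschitz\*-continuous at $\bar x$, the conclusion of the next lemma is immediate. We include the lemma to cover all linear metric spaces, where $\rho(\bar x+th,\bar x)$ need not be $O(t)$.

**Lemma 4.5** *Let $C=F(\bar x)$ be a polytope. Let $F$ be continuous at $\bar x$ and semi-differentiable at $(\bar x,y)$ for all $y\in\operatorname{bd}C$. If $t_k\downarrow0$ and $h_k\to h$, then $d_{\mathrm H}(F(\bar x+t_kh_k),C)=O(t_k)$.*

**Proof:** Put $C_k=F(\bar x+t_kh_k)$ and $d_k=d_{\mathrm H}(C_k,C)$, so that $d_k\to0$. If the claim fails, we may assume $t_k/d_k\to0$. Then $t_kh_k=d_kh_k'$ with $h_k'\to0$, and therefore

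$$\lim_k\,(C_k-y)/d_k=DF(\bar x,y;0)=\lim_k\,(C-y)/d_k\qquad(y\in\operatorname{bd}C). \tag{7}$$

This limit contains $0$. Hence $\operatorname{dist}(\cdot,C_k)=o(d_k)$ at the vertices of $C$ and, by convexity, uniformly on $C$. So for large $k$ the Hausdorff distance is attained at a point $z_k=y_k+d_k\nu_k\in C_k$, where $\nu_k$ is a unit outer normal to $C$ at $y_k\in C$.

Along a subsequence, $\nu_k\to\nu$ and all $\nu_k$ expose the same face $G$ of $C$. Fix $b$ in the relative interior of $G$. Then $b\in\operatorname{bd}C$, and $\nu$ is an outer normal at $b$. For a small fixed $\lambda\in(0,1)$ we can write $b=\lambda y_k+(1-\lambda)w_k$ with $w_k\in G$. The point

$$b+\lambda d_k\nu_k=\lambda z_k+(1-\lambda)w_k$$

is within $o(d_k)$ of $C_k$. So $\lambda\nu$ belongs to the left side of (7) for $y=b$. But the right side lies in $\{v:\langle\nu,v\rangle\le0\}$, a contradiction. $\square$

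**Theorem 4.6** *Let $X$ be a linear metric space, let $F$ have images in $\mathcal K$, and let $F(\bar x)$ be a polytope. Let $\alpha\in\mathcal M$, $f=\mathrm{St}_\alpha\circ F$ and $y_p=m(p,F(\bar x))$.*

*(a) Suppose that $F'(\bar x,y;h)$ exists for every vertex $y$ of $F(\bar x)$, and that $d_{\mathrm H}(F(\bar x+th),F(\bar x))=O(t)$ as $t\downarrow0$. Then $f$ is differentiable at $\bar x$ in the direction $h$, and*

$$f'(\bar x;h)=T_\alpha\big[p\mapsto\sigma(p,F'(\bar x,y_p;h))\big]. \tag{8}$$

*(b) Suppose that $F$ is continuous at $\bar x$ and semi-differentiable at $(\bar x,y)$ for all $y\in\operatorname{bd}F(\bar x)$. Then $f$ is Hadamard-directionally differentiable at $\bar x$, and (8) holds with $DF$ in place of $F'$.*

*(c) Suppose that $X$ is normed, $F$ is Lipschitz-continuous at $\bar x$, and $F'(\bar x,y;h)$ exists for all vertices $y$ and all $h$. Then $f$ is Hadamard-directionally differentiable at $\bar x$.*

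*In each case, $f'(\bar x;h)$ belongs to $F'(\bar x,f(\bar x);h)$ and to $DF(\bar x,f(\bar x);h)$ whenever the respective set exists. In particular, these conclusions hold for every selection in the representation (5).*

**Proof:** For (a), apply Lemma 4.4 to $C_k=F(\bar x+t_kh)$. For (b), apply it to $C_k=F(\bar x+t_kh_k)$, which Lemma 4.5 permits. In case (c), part (a) applies to every $h$, and Theorem 4.2 gives $f(\bar x+t_kh_k)-f(\bar x+t_kh)=o(t_k)$. Finally, the difference quotients of $f$ lie in $(C_k-f(\bar x))/t_k$, so their limit lies in the limit of these sets. $\square$

Part (b) contains [9, Theorem 4.5 and Corollary 4.6], with Lipschitz\*-continuity weakened to continuity. Parts (a) and (c) correspond to [9, Corollary 4.7]. In all three parts, only the image at $\bar x$ has to be a polytope.

**Remark 4.7** Part (c) does not extend to all linear metric spaces. Give $\mathbb R^2$ the metric $\|x-x'\|^{1/2}$, and let $F(x)=\{f(x)\}$ with

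$$f(x)=\max\{0,\ x_1^2-|x_2-2x_1^2|\}^{1/2}.$$

In this metric, $F$ is Lipschitz-continuous at $0$. The function $f$ vanishes on an initial segment of every ray from $0$, so all its directional derivatives there are zero. However, $f(t,2t^2)=t$ for $t>0$. Thus the only selection of $F$ is not Hadamard-directionally differentiable at $0$.
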